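# A sharp condition for welfare gains from platform-integration in a competitive ride-sourcing market

Claude

*Autonomous unpublished manuscript*

**Abstract.** A third-party integrator lets passengers reach the idle vehicles of several competing ride-sourcing platforms. We study its welfare effect in the setting of Zhou et al. (2020), where platforms with fixed fleets choose ride volumes and inverse demand is convex with concave revenue. Suppose that pick-up time is convex in the logarithm of the number of idle vehicles, as every power law is. We prove that integration then strictly raises demand and social welfare at Nash equilibrium. This holds for any number of competing platforms, any fleet sizes, and any non-negative commission at which all passengers are willing to use the integrator. We cover two formulations: the game behind the first-order conditions of Zhou et al., and a game with one common pool of idle vehicles. In the first, the condition on pick-up time is also necessary: whenever it fails, there is a market in which commission-free integration lowers both demand and welfare. For equal fleets we extend the first formulation to let passengers bypass the integrator, and show that welfare does not fall at any pure equilibrium, whatever the non-negative commission.

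**Keywords:** ride-sourcing, platform-integration, Cournot competition, social welfare

## 1. Introduction

Many cities are served by several ride-sourcing platforms. Their rivalry limits mark-ups, but it also divides idle vehicles into separate pools and lengthens pick-ups. An integrator joins these pools while the platforms continue to compete. Whether society gains depends on how the platforms respond.

The main theorem of Zhou et al. (2020, Theorem 1) states that integration raises equilibrium welfare if all platforms are active and the commission $\tau$ is below

$$\bar\tau=g(\tilde Q)-g(Q),\qquad g(z)=B(z)+zB'(z)/I. \tag{1}$$

Here $B$ is inverse demand, $I$ is the number of platforms, and $\tilde Q$ and $Q$ are the equilibrium demands with and without integration. Their proof passes through the inequality $\tilde Q>Q$. Since $g$ is strictly decreasing, that inequality is equivalent to $\bar\tau<0$. The argument can therefore apply only to an integrator that pays a subsidy. It leaves open the cases of zero and positive commission.

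There are two obstacles in those cases. First, pooling lowers the average cost of a ride but can raise its marginal cost, so platforms may cut service. Second, pooling can move rides from large platforms to small ones with higher marginal costs. Such a shift can lower welfare even when no platform's costs rise.

This paper overcomes both obstacles under one condition on the pick-up time $W$, namely that $xW'(x)$ is non-decreasing. We keep the demand assumptions of Zhou et al. and prove the following.

1. Integration strictly raises demand and welfare for arbitrary fleets, including platforms that were inactive before. The commission may be any non-negative amount that keeps all passengers on the integrator, or a subsidy up to the smallest mark-up. The result comes with a lower bound on the gain and holds in two formulations, Models A and B (Theorem 1).
2. In Model A, the condition on $W$ is necessary for a gain in every market (Theorem 2). The construction also shows that the earlier theorem is false as stated.
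3. With equal fleets, in Model A extended to allow direct booking, no non-negative commission lowers welfare at a pure equilibrium (Theorem 3).

Section 2 discusses related work and Section 3 sets up the markets. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

## 2. Literature review

The cost of dividing a ride-sourcing market has been examined from several directions. Zha et al. (2016) observe that matching frictions can offset the benefits of competition. Séjourné et al. (2018) quantify the extra rebalancing caused by split demand. Zhou et al. (2022b) and Jiao and Ramezani (2025) study efficiency losses in equilibrium models, and Chen and Geroliminis (2026) study competitive dispatching across regions. Guo et al. (2022) simulate market designs that reduce segmentation. Rosaia (2024) evaluates mergers and multi-homing with New York data.

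The closest work is Zhou et al. (2020). We take from it the market model, the idea of comparing the marginal costs of a selected platform, and the convexity estimate (C7) below. A strict form of our condition on $W$ appears in its Lemma 1(c), where it serves to rank utilization rates. The abstract of the journal version (Zhou et al., 2022a) announces the same demand and welfare conclusions. We have not examined the text of that version, so our comparisons and equation references concern the arXiv version.

Our question also has roots in oligopoly theory. Katz and Shapiro (1985) show that industry-wide compatibility raises output in a Cournot model with network effects. Lahiri and Ono (1988) show that lowering a minor firm's cost can reduce welfare, and Cowan (2024) relates such reallocation effects to the curvature of demand. The main new step here is an inequality, (C5), which shows that this effect cannot dominate when all fleets are pooled.

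## 3. Market equilibrium and platform strategies

### 3.1. Market without platform-integration

There are $I\ge2$ platforms with fleets $N_i>0$. Write $N=\sum_iN_i$ and $s_i=N_i/N$. Platform $i$ serves $q_i\ge0$ rides per unit time and has $x_i$ idle vehicles. Total demand is $Q=\sum_iq_i$. A pick-up takes $W(x_i)$, and a trip takes $T>0$ with or without integration. We measure money in units of passenger time, so the value of time is one.

**Assumption 1.**

*(a) $W:(0,\infty)\to(0,\infty)$ is convex, strictly decreasing and continuously differentiable, and $W(0):=W(0+)=\infty$.*

*(b) $B:(0,\infty)\to\mathbb R$ is convex, strictly decreasing and continuously differentiable, and $R(z)=zB(z)$ is concave.*

*(c) Total demand is positive in the equilibria and optima being compared.*

These are the assumptions of Zhou et al., with the boundary behavior $W(0+)=\infty$ added. Define

$$b(x)=T+W(x),\qquad h(x)=-\frac1{W'(x)},\qquad m(q,x)=b(x)+\frac{q\,b(x)}{h(x)-q}. \tag{2}$$

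The function $h$ is positive and non-decreasing. Call $(q,x)$ *normal* if $q<h(x)$, which excludes the wild goose chase regime of Castillo et al. (2017). On normal pairs, $m$ is strictly increasing in $q$ and strictly decreasing in $x$.

Vehicle conservation and passenger indifference determine the idle count and the fare:

$$N_i=x_i+q_ib(x_i),\qquad F_i=B(Q)-b(x_i). \tag{3}$$

As in Zhou et al., each platform chooses a feasible $q_i$ to maximize $q_iF_i-cN_i$, where $c$ is the operating cost of a vehicle. It uses the largest root $x_i$ of (3), since that root gives the highest fare.

Put $p=B(Q)$ and $d=-B'(Q)>0$. Marginal revenue is $v_i=p-dq_i$ and marginal cost is $m_i=m(q_i,x_i)$. The first-order conditions are

$$v_i\le m_i,\quad\text{with equality if }q_i>0. \tag{4}$$

Social welfare, of which we use only differences, is

$$S=\int_0^QB(z)\,dz-\sum_iq_ib(x_i)-cN. \tag{5}$$

### 3.2. Market with platform-integration

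A tilde marks quantities in the integrated market. Passengers pay the integrator a commission $\tau$ per ride. Let $y_i$ be the size of the idle pool that determines pick-up time on platform $i$'s rides. Then

$$N_i=\tilde x_i+\tilde q_ib(y_i),\qquad \tilde F_i=B(\tilde Q)-b(y_i)-\tau. \tag{6}$$

Platform $i$ chooses $\tilde q_i$ to maximize $\tilde q_i\tilde F_i-cN_i$. We consider two ways of specifying $y_i$.

**Model A (proportional pool).** Each platform treats its idle vehicles as the fraction $s_i$ of the pool, so $y_i=\tilde x_i/s_i$. With $u_i=\tilde q_i/s_i$, the number $y_i$ is the largest root of $N=y_i+u_ib(y_i)$. Marginal cost is

$$\tilde m_i=m(u_i,y_i). \tag{7}$$

**Model B (common pool).** All $y_i$ equal $y=\sum_k\tilde x_k$, the largest root of $N=y+\tilde Qb(y)$. Each platform takes its rivals' ride volumes as given and respects its own constraint $\tilde x_i\ge0$. Marginal cost is

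$$\tilde m_i=b(y)+\alpha\tilde q_i,\qquad \alpha=\frac{b(y)}{h(y)-\tilde Q}. \tag{8}$$

In both models, the first-order conditions at positive total demand are

$$\tilde q_i>0\quad\text{and}\quad\tilde v_i-\tau\ge\tilde m_i,\quad\text{with equality if }\tilde x_i>0. \tag{9}$$

Equality always holds in Model A. Welfare, including the integrator's revenue, is

$$\tilde S=\int_0^{\tilde Q}B(z)\,dz-\sum_i\tilde q_ib(y_i)-cN. \tag{10}$$

Model A yields exactly the first-order conditions of Zhou et al. (2020, Eqs. 31, 32 and 38). They also impose proportional dispatch, $\tilde q_i=s_i\tilde Q$. For equal fleets this holds automatically, and Model A gives their equilibrium. For unequal fleets it is incompatible with their first-order conditions, because it makes all $\tilde m_i$ equal and (9) then makes all $\tilde q_i$ equal.

This is why we treat two models. Model A keeps their first-order conditions, at the price that platforms of different sizes perceive different pools. Model B keeps a single physical pool.

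**Lemma 1.** *Let Assumption 1(a,b) hold. A feasible profile with positive total demand is a Nash equilibrium if and only if it satisfies (4), respectively (9), and the relevant pairs $(q_i,x_i)$, $(u_i,y_i)$ or $(\tilde Q,y)$ are normal. Such an equilibrium exists without integration if $B(0+)>b(\max_iN_i)$, and in Models A and B if $B(0+)>b(N)+\tau$. It is unique without integration and in Model A.*

The proof is in **Appendix A**.

Given an integrated equilibrium, define

$$\tau_0=-\tilde d\min_i\tilde q_i,\qquad \tau_1=\min_i\big[W(\tilde x_i)-W(y_i)\big]. \tag{11}$$

The inequality $\tau\le\tau_1$ says that no passenger gains by booking directly with a platform at its fare. This is the premise of a market in which everyone uses the integrator. The inequality $\tau\ge\tau_0$ restricts only subsidies. Since $\tilde x_i\le y_i$, we always have $\tau_0<0\le\tau_1$.

## 4. Evaluating the welfare effect of platform-integration

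The results turn on the following property of pick-up time.

**Assumption 2.** *The function $xW'(x)$ is non-decreasing. Equivalently, $W$ is convex in $\log x$, or*

$$h(tx)\ge t\,h(x)\qquad\text{for all }x>0,\ t\ge1. \tag{12}$$

It holds for $W(x)=Ax^{-\kappa}$ with any $A,\kappa>0$, including the square-root law (Arnott, 1996), and for sums of such terms and a constant. For strictly decreasing $W$, it already implies $W(0+)=\infty$.

### 4.1. Impacts at Nash equilibrium

We begin with demand.

**Lemma 2.** *Under Assumptions 1 and 2, every equilibrium of Model A or B with $\tau\le\tau_1$ satisfies $\tilde Q>Q$.*

The proof is in **Appendix B**.

Passengers thus face a lower generalized cost. The surplus of the newly served passengers is

$$\Omega=\int_Q^{\tilde Q}\big(B(z)-B(\tilde Q)\big)\,dz.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with any $I\ge2$ and any fleets. Consider an equilibrium of Model A or B with $\tau_0\le\tau\le\tau_1$.*

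*(a) Integration strictly raises welfare: $\tilde S-S\ge\Omega>0$.*

*(b) If also $\tau\ge0$ and $zB'(z)$ is non-increasing, as for linear and exponential demand, then $y_i\ge x_i$ for all $i$, and*

$$\tilde S-S\ \ge\ \Omega+\sum_i\min\{q_i,\tilde q_i\}\,\big[W(x_i)-W(y_i)\big]. \tag{13}$$

*(c) The hypothesis on $\tau$ always holds at $\tau=0$. In Model A it holds whenever*

$$0\le\tau\le W(\max_iN_i)-W(N). \tag{14}$$

The proof is in **Appendix C**.

The range (14) can be checked without solving for either equilibrium. The proof for Model A rests on two estimates:

- A ride lost by platform $i$ costs society at most $1+s_i$ times what a ride gained elsewhere contributes.
- No platform loses more rides than the market gains in total.

Because the shares $s_i$ sum to one, the growth of the market pays for all the reallocation.

Zhou et al. (2020, Eq. 51) evaluate welfare by serving $\tilde Q$ from a single pool. By Jensen's inequality and the convexity of cost (Appendix A), that value is at least (10). Theorem 1 therefore holds for their welfare measure too.

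### 4.2. Necessity of the condition on pick-up time

**Theorem 2.** *Let $W$ satisfy Assumption 1(a), fix $I\ge2$, and consider Model A with $\tau=0$.*

*(a) Fix fleet shares and put $s=\max_is_i$. Suppose that $h(\xi/s)<h(\xi)/s$ for some $\xi>0$. Then there are $N$, $T$ and a linear $B$ for which all platforms are active in both markets, $\tilde Q<Q$, and $\tilde S<S$.*

*(b) Integration raises welfare for all fleets, $T$ and $B$ satisfying Assumption 1 if and only if Assumption 2 holds.*

*(c) It does so for all such markets with equal fleets if and only if $h(Ix)\ge I\,h(x)$ for all $x>0$.*

The proof is in **Appendix D**.

Convexity of $W$ alone is thus insufficient. In Model A, no condition on $W$ weaker than Assumption 2 supports Theorem 1.

### 4.3. Impacts of the commission in the mixed market

At a high commission, some passengers book directly. Zhou et al. examine this mixed market numerically at fixed fares. For equal fleets, we extend Model A to cover it.

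Platform $i$ chooses $(\tilde q_i,\tilde x_i,\theta_i)$, where $\theta_i\in[0,1]$ is the fraction of its rides booked through the integrator. The choice must satisfy

$$N/I=\tilde x_i+\tilde q_i\big[\theta_ib(I\tilde x_i)+(1-\theta_i)b(\tilde x_i)\big]. \tag{15}$$

It must also respect passengers' choices. With $H(x)=W(x)-W(Ix)$, we require $\theta_i=1$ if $\tau<H(\tilde x_i)$, and $\theta_i=0$ if $\tau>H(\tilde x_i)$. The fare is $B(\tilde Q)-\hat b(\tilde x_i)$, where

$$\hat b(x)=\min\{b(x),\,b(Ix)+\tau\}.$$

Welfare is (10), with the bracket in (15) replacing $b(y_i)$.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let fleets be equal. For every $\tau\ge0$, every pure Nash equilibrium of the mixed market satisfies $\tilde Q\ge Q$ and*

$$\tilde S-S\ \ge\ \Omega+\tau\sum_i\theta_i\tilde q_i\ \ge\ 0.$$

The proof is in **Appendix E**.

The welfare gain is therefore at least the integrator's entire revenue. Profits in this game need not be concave, and we do not assert that a pure equilibrium always exists.

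### 4.4. Impacts at social optimum

At social optimum, a planner maximizes (5) without integration and (10) with a single pool under integration.

**Proposition 1.** *Under Assumptions 1 and 2, integration strictly raises both demand and welfare at social optimum.*

The proof is in **Appendix F**.

This extends Lemma 3 of Zhou et al. (2020), which requires a power law and an assumed ordering of the optimal idle counts.

## 5. Examples

### 5.1. Guaranteed commissions

Zhou et al. use $W(x)=5/\sqrt x$ hours and a value of time of 120 HKD per hour. For fleets $(500,400,300)$, the range (14) guarantees a strict gain in Model A for every non-negative commission up to

$$600\,(500^{-1/2}-1200^{-1/2})\approx9.51\text{ HKD per ride}.$$

The guarantee holds for every trip time and every demand function satisfying Assumption 1.

### 5.2. Harmful integration with equal fleets

Take $I=2$, equal fleets, $\tau=0$ and $W(x)=x^{-1/2}+4e^{-x}$. This function satisfies Assumption 1(a), and

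$$\tfrac12|W'(\tfrac12)|\approx1.920<1.972\approx|W'(1)|.$$

Theorem 2(a), with $\xi=s=1/2$, gives a market in which both platforms are active and both demand and welfare fall. Since $\tilde Q<Q$, Eq. (1) gives $\bar\tau>0=\tau$. The stated hypotheses of Lemma 2 and Theorem 1 of Zhou et al. (2020) hold in this market, and their conclusions fail.

### 5.3. Integration of small platforms only

Theorem 1 needs all platforms to join, even when $W(x)=Ax^{-1/2}$ and demand is linear. Let platform 1, operating alone, serve $q_1>0$ rides at generalized cost $p$. Add two platforms, each with a fleet $n$ chosen so that $b(2n)=p-\varepsilon$. For small $\varepsilon>0$ we have $b(n)>p$, so both are inactive.

Now pool only these two, using Model A for the pair with $\tau=0$. They serve a total $e>0$, and platform 1 gives up $r$ rides. Its first-order condition gives $0\le r\le e/2$. The generalized cost thus falls, and the entrants' conditions give $e\le2\varepsilon/d$.

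As $\varepsilon\to0$, the ratio $r/e$ tends to $d/(2d+C''(q_1))>0$, where $C$ is platform 1's cost function from Appendix A. The welfare change is at most

$$p(e-r)-(p-\varepsilon)e+m_1r=\varepsilon e-dq_1r,$$

which is negative for small $\varepsilon$. This is the effect identified by Lahiri and Ono (1988).

## 6. Conclusions

We studied quantity competition with fixed fleets and convex inverse demand with concave revenue. If pick-up time is convex in the logarithm of idle supply, integrating all platforms raises demand and welfare at every non-negative commission that keeps all passengers on the integrator. Fleet sizes are unrestricted. In Model A, this condition describes exactly the pick-up functions for which commission-free integration always helps.

We leave open (1) the exact condition on $W$ in Model B, (2) the mixed market with unequal fleets, and (3) games with elastic driver supply or with fares as the strategic variables.

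## References

Arnott, R., 1996. Taxi travel should be subsidized. *Journal of Urban Economics* 40, 316–333.

Castillo, J.C., Knoepfle, D., Weyl, E.G., 2017. Surge pricing solves the wild goose chase. *Proceedings of the ACM Conference on Economics and Computation*, 241–242.

Chen, R., Geroliminis, N., 2026. Strategic dispatching equilibrium under competition in multi-regional ride-hailing markets. arXiv:2609.09493.

Cowan, S., 2024. Welfare-increasing monopolization. *Journal of Industrial Economics*.

Guo, X., Qu, A., Zhang, H., Noursalehi, P., Zhao, J., 2022. Dissolving the segmentation of a shared mobility market: A framework and four market structure designs. arXiv:2204.03616.

Jiao, G., Ramezani, M., 2025. On the inefficiencies in the multi-platform e-hailing market with impatient customers. *Transportation Research Part C* 178, 105153.

Katz, M.L., Shapiro, C., 1985. Network externalities, competition, and compatibility. *American Economic Review* 75, 424–440.

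Lahiri, S., Ono, Y., 1988. Helping minor firms reduces welfare. *Economic Journal* 98, 1199–1202.

Murphy, F.H., Sherali, H.D., Soyster, A.L., 1982. A mathematical programming approach for determining oligopolistic market equilibrium. *Mathematical Programming* 24, 92–106.

Rosaia, N., 2024. Competing platforms and transport equilibrium. Working paper, Columbia Business School.

Séjourné, T., Samaranayake, S., Banerjee, S., 2018. The price of fragmentation in mobility-on-demand services. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 2(2).

Szidarovszky, F., Yakowitz, S., 1977. A new proof of the existence and uniqueness of the Cournot equilibrium. *International Economic Review* 18, 787–789.

Zha, L., Yin, Y., Yang, H., 2016. Economic analysis of ride-sourcing markets. *Transportation Research Part C* 71, 249–266.

Zhou, Y., Yang, H., Ke, J., Wang, H., Li, X., 2020. Competitive ride-sourcing market with a third-party integrator. arXiv:2008.09815.

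Zhou, Y., Yang, H., Ke, J., Wang, H., Li, X., 2022a. Competition and third-party platform-integration in ride-sourcing markets. *Transportation Research Part B* 159, 76–103.

Zhou, Y., Yang, H., Ke, J., 2022b. Price of competition and fragmentation in ride-sourcing markets. *Transportation Research Part C* 143, 103851.

## Appendix A. Proof of Lemma 1

Once costs are shown to be convex, the argument follows standard Cournot theory (Szidarovszky and Yakowitz, 1977; Murphy et al., 1982).

**Costs.** A fleet $n$ has capacity $\bar q_n=\max_{0<z\le n}(n-z)/b(z)$. For $0\le q\le\bar q_n$, let $X_n(q)$ be the largest root of $z+qb(z)=n$. The left side is convex in $z$, has slope $1-q/h(z)$, and tends to infinity with $z$. In particular,

$$z+qb(z)<n\quad\Longrightarrow\quad q<\bar q_n\ \text{ and }\ X_n(q)>z. \tag{A1}$$

The slope at $X_n(q)$ is positive for $q<\bar q_n$ and zero for $q=\bar q_n$. Conversely, a root with positive slope is the largest root. The function $X_n$ is continuous and decreasing. Below capacity, implicit differentiation gives $X_n'=-m(q,X_n)$.

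Define average cost $a_n(q)=b(X_n(q))$ and total cost $C_n(q)=qa_n(q)=n-X_n(q)$. Then

$$C_n'(q)=m(q,X_n(q)),\qquad a_n'(q)=\frac{b(X_n(q))}{h(X_n(q))-q}.$$

Both derivatives are strictly increasing and tend to infinity at capacity.

**First-order conditions.** Let $Q_{-i}$ be the rivals' total. Apart from the commission and the fixed cost, platform $i$'s cost is $C_{N_i}(q)$ without integration, $s_iC_N(q/s_i)$ in Model A, and $qa_N(q+Q_{-i})$ in Model B. Each is convex on an interval of feasible rates. Revenue is

$$qB(q+Q_{-i})=R(q+Q_{-i})-Q_{-i}B(q+Q_{-i}),$$

which is concave. The first-order conditions are therefore necessary and sufficient. Infinite marginal cost excludes operation at capacity, so the relevant pairs are normal.

Under integration, one active platform implies $\tilde p-\tau>b(N)$ in Model A and $\tilde p-\tau>b(y)$ in Model B. These right sides are the marginal costs of an inactive platform. Hence all platforms are active, which gives (9).

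**Uniqueness.** Consider any two profiles with totals $0<Q'\le Q$. Market shares sum to one, so some $i$ has $q_i>0$ and $q_i'/Q'\le q_i/Q$. Now

$$v_i=(1-q_i/Q)B(Q)+(q_i/Q)R'(Q).$$

Both $B$ and $R'$ are non-increasing, and $R'<B$. Thus this platform satisfies

$$q_i>0,\qquad q_i'\le (Q'/Q)\,q_i,\qquad v_i'\ge v_i. \tag{A2}$$

Suppose that both profiles are equilibria without integration, or both are equilibria of Model A. If $Q'<Q$, then at the primed profile platform $i$ has strictly lower marginal cost and no lower marginal revenue. This contradicts its first-order condition. So $Q'=Q$, and the first-order conditions then determine each rate uniquely.

**Existence.** For a trial total $z>0$, fix $B(z)$, $B'(z)$ and, in Model B, $y=X_N(z)$. Let $q_i(z)$ be the rate that equates platform $i$'s marginal revenue and marginal cost including any commission. Truncate it below at zero and, in Model B, above at $N_i/b(y)$. This rate is continuous in $z$.

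We have $\sum_iq_i(z)<z$ for large $z$, or for $z$ near $\bar q_N$ in Model B. For small $z$ there are two cases.

- If $B(0+)<\infty$, then $zB'(z)\to0$ by convexity. The hypothesis on $B(0+)$ gives $q_i(z)>z$ for a largest platform.
- If $B(0+)=\infty$, then $B+\frac23zB'=\frac13B+\frac23R'\to\infty$. Hence $q_i(z)>2z/3$ for all $i$.

By the intermediate value theorem, $\sum_iq_i(z)=z$ for some $z>0$. This gives an equilibrium. ∎

## Appendix B. Proof of Lemma 2

We first show that a platform with $q_i>0$ and $\tilde q_i\le q_i$ satisfies

$$y_i\ge\tilde x_i>x_i,\qquad \tilde m_i+\tau^+<m_i, \tag{B1}$$

where $\tau^+=\max\{\tau,0\}$. In Model B we assume in addition that $\tilde Q\le Q$. This step uses normality and $\tau\le\tau_1$, but not optimality.

**Model A.** Put $z=x_i/s_i$. Then

$$z+u_ib(z)=\frac{x_i+\tilde q_ib(z)}{s_i}<\frac{x_i+q_ib(x_i)}{s_i}=N.$$

By (A1), $y_i>x_i/s_i$, that is, $\tilde x_i>x_i$. Since $\tau^+\le\tau_1$,

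$$b(y_i)+\tau^+\le b(\tilde x_i)<b(x_i). \tag{B2}$$

By (12), $s_ih(y_i)\ge h(x_i)$. Therefore

$$\tilde m_i-b(y_i)=\frac{\tilde q_ib(y_i)}{s_ih(y_i)-\tilde q_i}\le\frac{q_ib(x_i)}{h(x_i)-q_i}=m_i-b(x_i).$$

Adding (B2) gives (B1).

**Model B.** Put $X=\sum_kx_k$. Since $X>x_k$ for all $k$,

$$X+\tilde Qb(X)<\sum_k\big[x_k+q_kb(x_k)\big]=N. \tag{B3}$$

So $y>X$ by (A1). Hence $\tilde x_i=N_i-\tilde q_ib(y)>x_i$, and (B2) holds again.

By (12), $h(x_k)\le(x_k/X)h(X)$ for every $k$. Summing gives

$$h(y)-\tilde Q\ge\sum_k\big[h(x_k)-q_k\big]\ge h(x_i)-q_i.$$

Thus $\alpha\tilde q_i\le m_i-b(x_i)$. Adding (B2) gives (B1).

**Conclusion.** Suppose that $\tilde Q\le Q$. By (A2), some platform has $q_i>0$, $\tilde q_i\le q_i$ and $\tilde v_i\ge v_i$. By (B1), $\tilde x_i>0$, so (9) holds with equality. Then

$$\tilde v_i=\tilde m_i+\tau<m_i=v_i,$$

a contradiction. ∎

## Appendix C. Proof of Theorem 1

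Write $\Delta Q=\tilde Q-Q$, $\Delta p=p-\tilde p$ and $e_k=\tilde q_k-q_k$. Lemma 2 gives $\Delta Q>0$, so $\Omega>0$. By convexity of $B$,

$$\tilde d\le d,\qquad \tilde d\,\Delta Q\le\Delta p\le d\,\Delta Q. \tag{C1}$$

Directly from the definitions,

$$\tilde v_k-v_k=-\Delta p+(d-\tilde d)q_k-\tilde de_k, \tag{C2}$$

$$\tilde S-S=\Omega+\sum_k\Gamma_k,\qquad \Gamma_k=\tilde pe_k-\tilde q_kb(y_k)+q_kb(x_k). \tag{C3}$$

For part (a) we must show that $\sum_k\Gamma_k\ge0$.

### C.1. Part (a) in Model A

Let $\mathcal L=\{i:e_i<0\}$ and $\mathcal E=\{j:e_j\ge0\}$. The set $\mathcal E$ is nonempty. Put

$$\nu_k=\tilde p-\tilde m_k=\tilde d\tilde q_k+\tau,\qquad G_k=\tilde p-b(y_k).$$

The hypothesis $\tau\ge\tau_0$ gives $\nu_k\ge0$.

**Step 1: no platform loses more than the market gains.** For $i\in\mathcal L$, (B1) gives $\tilde v_i<v_i$. With (C1), this yields

$$d|e_i|\le dq_i-\tilde d\tilde q_i<\Delta p\le d\,\Delta Q.$$

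Hence

$$|e_i|<\Delta Q\qquad(i\in\mathcal L). \tag{C4}$$

**Step 2: comparison of margins.** We claim that

$$\tilde p-b(x_i)\le(1+s_i)\,G_j\qquad\text{for all }i,j. \tag{C5}$$

Since $u_jb(y_j)=N-y_j$,

$$G_j=\nu_j+\frac{N-y_j}{h(y_j)-u_j}\ge\frac{N-y_j}{h(y_j)}\ge0.$$

If $x_i\le y_j$, then $\tilde p-b(x_i)\le G_j$ and the claim follows. Otherwise $y_j<x_i\le N_i<N$, and convexity of $b$ gives

$$b(y_j)-b(x_i)\le\frac{x_i-y_j}{h(y_j)}\le G_j\,\frac{x_i-y_j}{N-y_j}\le G_j\,\frac{x_i}{N}\le s_iG_j.$$

Adding $G_j$ proves (C5).

**Step 3: expressions for $\Gamma_k$.** Put $\psi_k=\min\{q_k,\tilde q_k\}[W(x_k)-W(y_k)]$. Rearranging (C3) gives

$$\Gamma_i=-(\tilde p-b(x_i))|e_i|+\psi_i\quad(i\in\mathcal L),\qquad \Gamma_j=G_je_j+\psi_j\quad(j\in\mathcal E). \tag{C6}$$

By (B1), $\psi_i\ge0$ for $i\in\mathcal L$.

The integrated cost $\tilde C_k(q)=s_kC_N(q/s_k)$ is convex. If $q_k>0$, applying (A1) at $z=x_k/s_k$ shows that the old rate $q_k$ is feasible and that $\tilde C_k(q_k)\le q_kb(x_k)$. This is trivial if $q_k=0$. Hence

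$$q_kb(x_k)\ge\tilde C_k(q_k)\ge\tilde q_kb(y_k)-\tilde m_ke_k,$$

which gives

$$\Gamma_k\ge\nu_ke_k\qquad\text{for all }k. \tag{C7}$$

**Step 4: comparison of gains and losses.** For each $j\in\mathcal E$ we find $\mu_j\ge0$ such that

$$\Gamma_j\ge\mu_je_j,\qquad \Gamma_i\ge-(1+s_i)\mu_j|e_i|\quad\text{for all }i\in\mathcal L. \tag{C8}$$

If $y_j\ge x_j$, take $\mu_j=G_j$ and use (C5) and (C6).

If $y_j<x_j$, take $\mu_j=\nu_j$. Since $u_j\ge q_j$, monotonicity of $m$ gives

$$\tilde v_j-\tau=\tilde m_j>m_j\ge v_j. \tag{C9}$$

For $i\in\mathcal L$, (B1) gives $\tilde v_i-\tau=\tilde m_i<m_i=v_i$. Combining these inequalities with (C2),

$$(d-\tilde d)q_j\ge\tilde v_j-v_j+\Delta p>\tilde v_i-v_i+\Delta p\ge(d-\tilde d)q_i.$$

As $d\ge\tilde d$, this forces $q_j>q_i$. Then $\tilde q_j>\tilde q_i$ and $\nu_j>\nu_i$, so (C8) follows from (C7).

**Step 5: summation.** Let $\mu=\min_{j\in\mathcal E}\mu_j$. By (C8) and (C4),

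$$\sum_k\Gamma_k\ge\mu\Big(\sum_{j\in\mathcal E}e_j-\sum_{i\in\mathcal L}(1+s_i)|e_i|\Big)=\mu\Big(\Delta Q-\sum_{i\in\mathcal L}s_i|e_i|\Big)\ge0.$$

### C.2. Part (a) in Model B

Put $G=\tilde p-b(y)$. Condition (9) reads

$$G-\tau\ge(\tilde d+\alpha)\tilde q_k,\quad\text{with equality if }\tilde x_k>0. \tag{C10}$$

Since $\tau\ge\tau_0$, we have $G\ge\alpha\tilde q_k>0$ for all $k$. Also,

$$\sum_k\Gamma_k=G\,\Delta Q+\sum_kq_k\big[b(x_k)-b(y)\big]. \tag{C11}$$

Let $\mathcal J=\{j:x_j>y\}$. If $\mathcal J$ is empty, we are done.

For $j\in\mathcal J$, put $\delta_j=b(y)-b(x_j)>0$. Convexity of $b$, vehicle conservation and $\tilde x_j\le y$ give

$$h(y)\delta_j\le x_j-y\le\tilde q_jb(y)-q_jb(x_j)=e_jb(y)+q_j\delta_j.$$

Since $q_j<\tilde Q<h(y)$, it follows that

$$e_j>0,\qquad\delta_j\le\alpha e_j,\qquad q_j\delta_j\le Ge_j. \tag{C12}$$

Next we show that no platform shrinks when $\mathcal J$ is nonempty. Suppose that $j\in\mathcal J$ and $e_i<0$. By (C12), $i\notin\mathcal J$, so $x_i\le y<x_j$ and $\tilde x_i>x_i>0$. By (C10), $\tilde q_i\ge\tilde q_j$, and hence $q_i>q_j$. Monotonicity of $m$ gives $m_i>m_j$. But (4) gives $m_i=v_i<v_j\le m_j$, a contradiction.

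Thus $\sum_{j\in\mathcal J}e_j\le\Delta Q$. By (C12), the negative terms in (C11) total at most $G\,\Delta Q$ in absolute value. This proves part (a).

### C.3. Parts (b) and (c)

If $zB'(z)$ is non-increasing, then $(d-\tilde d)Q\le\tilde d\,\Delta Q\le\Delta p$. By (C2), $\tilde v_j\le v_j$ whenever $e_j\ge0$.

Suppose that $y_j<x_j$. Then $e_j\ge0$, by (B1) in Model A and by (C12) in Model B. In both models,

$$\tilde v_j-\tau\ge\tilde m_j\ge m(\tilde q_j,y_j)>m_j\ge v_j.$$

This is impossible for $\tau\ge0$. So $y_j\ge x_j$ for all $j$.

In Model B, (13) now follows from (C11). In Model A, use (C5) and (C6), keep the terms $\psi_k$, and repeat Step 5 with $\mu=\min_{j\in\mathcal E}G_j$. This gives $\sum_k\Gamma_k\ge\sum_k\psi_k$, which is (13).

For part (c), we already have $\tau_0<0\le\tau_1$. By Assumption 2, $W(s_iy)-W(y)$ is non-increasing in $y$. In Model A, $y_i\le N$, so

$$W(\tilde x_i)-W(y_i)\ge W(N_i)-W(N)\ge W(\max_kN_k)-W(N).\qquad∎$$

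## Appendix D. Proof of Theorem 2

**Part (a).** Put $w=-W'=1/h$. This function is continuous and non-increasing, with $w(0+)=\infty$ and $w(\infty)=0$. By hypothesis we can choose $\gamma$ with

$$s\,w(\xi)<\gamma<w(\xi/s).$$

For a parameter $\lambda>0$ to be fixed below, set $\rho=\gamma+\lambda s$ and $\gamma_i=\rho-\lambda s_i\ge\gamma$. For large $n$, consider the market

$$N=n,\qquad T=n^2,\qquad B(Q)=T+\rho n+\lambda(n-TQ).$$

By Lemma 1, both equilibria exist and are unique.

*Limits for fixed $\lambda$.* We treat the two markets together and drop tildes. Set $(\sigma_i,t_i)=(1,x_i)$ without integration and $(\sigma_i,t_i)=(s_i,y_i)$ in Model A. Define

$$z_i=s_in-Tq_i=\sigma_it_i+q_iW(t_i)>0,\qquad Z=\sum_iz_i.$$

After subtracting $T$, the first-order condition becomes

$$\gamma_in+\lambda(Z+z_i)\le W(t_i)+\frac{(s_in/\sigma_i-t_i)\,w(t_i)}{1-q_iw(t_i)/\sigma_i}, \tag{D1}$$

with equality if $q_i>0$. Note that $q_i\le1/n$.

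If $t_i\to\infty$ along a subsequence, the right side of (D1) is $o(n)$, which is impossible. So $t_i\le M$ for some $M$. For large $n$, all platforms are therefore active and (D1) is an equality.

Convexity gives $W(t_i)\le W(M)+Mw(t_i)$, and normality gives $q_iw(t_i)<1$. Thus every $z_i$ is bounded, and the left side of (D1) is $\gamma_in+O(1)$. It follows that $w(t_i)$ is bounded. So $t_i$ stays in a compact subset of $(0,\infty)$, and $z_i=\sigma_it_i+O(1/n)$.

Pass to a subsequence along which $x_i\to x_i^*$ and $y_i\to y_i^*$ for all $i$. Dividing (D1) by $n$ gives

$$w(x_i^*)=\gamma_i/s_i,\qquad w(y_i^*)=\gamma_i. \tag{D2}$$

In either market, $TQ=n-Z$ and

$$T(S+cN)=\rho n(n-Z)+\frac\lambda2(n^2-Z^2)-\sum_i(s_in-z_i)W(t_i).$$

Consequently,

$$T(\tilde Q-Q)\to K:=\sum_i(x_i^*-s_iy_i^*),$$

$$\frac Tn(\tilde S-S)\to L:=\rho K+\sum_is_i\big[W(x_i^*)-W(y_i^*)\big].$$

*Choice of $\lambda$.* The following bounds hold uniformly over solutions of (D2). The set $\{z:w(z)=\gamma/s\}$ is a compact interval $[\xi_-,\xi_+]\subset(0,\xi)$ that does not depend on $\lambda$. Put $\delta=\xi-\xi_+>0$.

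- If $s_i=s$, then $x_i^*\in[\xi_-,\xi_+]$ and $y_i^*>\xi/s$. Hence $x_i^*-s_iy_i^*<-\delta$ and $W(x_i^*)\le W(\xi_-)$.
- If $s_i<s$, then $\gamma_i$ grows linearly in $\lambda$, so $x_i^*\to0$ as $\lambda\to\infty$. For every $\varepsilon>0$, convexity eventually gives $W(x_i^*)\le W(\varepsilon)+\varepsilon\gamma_i/s_i$. Hence $W(x_i^*)=o(\lambda)$.

Therefore $K\le-\delta+o(1)$ and $L\le-\lambda s\delta+o(\lambda)$. Fix $\lambda$ so large that both are negative, and then take $n$ large along the subsequence. This proves (a).

**Part (b).** Sufficiency is Theorem 1. If Assumption 2 fails, there are $\xi<\xi'$ with $h(\xi')/\xi'<h(\xi)/\xi$. By subdividing the interval, we may assume that $\xi'<2\xi$. Give one platform the share $s=\xi/\xi'>1/2$, divide the rest among the others, and apply (a).

**Part (c).** Necessity is (a) with $s=1/I$. For sufficiency, the proofs of Lemma 2 and Theorem 1(a) in Model A use (12) only with $t=1/s_i=I$. ∎

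## Appendix E. Proof of Theorem 3

By uniqueness, the equilibrium without integration is symmetric. Write $q_i=q$ and $x_i=x$. By Assumption 2, $H$ is non-increasing. The function $\hat b$ is strictly decreasing and satisfies $\hat b\le b$.

**Step 1: every rate $q'\in(0,q]$ is feasible with at least $x$ idle vehicles.** Let $x^0$ and $x^1$ be the largest roots of $z+q'b(z)=N/I$ and $z+q'b(Iz)=N/I$, respectively. Then $x\le x^0<x^1$.

If $H(x^0)\le\tau$, use $x^0$ with $\theta=0$. If $H(x^1)\ge\tau$, use $x^1$ with $\theta=1$. Otherwise $H(z)=\tau$ for some $z\in(x^0,x^1)$. By convexity and the choice of roots,

$$z+q'b(Iz)<N/I<z+q'b(z),$$

so some $\theta\in(0,1)$ satisfies (15).

**Step 2: demand does not fall.** Suppose that $\tilde Q<Q$. By (A2), some platform has $\tilde q_i<q$ and $\tilde v_i\ge m(q,x)$. It also has $\tilde x_i\ge x$. This is immediate if it is inactive, and otherwise follows from Step 1 and optimality. If it is inactive and $H(\tilde x_i)=\tau$, we may set $\theta_i=1$.

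In each case below, the platform can raise its rate at a marginal cost, including commission, strictly below $m(q,x)$.

- If $\theta_i=1$, it lowers $\tilde x_i$ and keeps $\theta_i=1$, which is allowed because $H$ is non-increasing. By (12), $I\tilde q_i/h(I\tilde x_i)<q/h(x)<1$, so the rate rises. Also $b(I\tilde x_i)+\tau\le b(x)$. The marginal cost $m(I\tilde q_i,I\tilde x_i)+\tau$ is therefore below $m(q,x)$.
- If $\theta_i<1$ and $H(\tilde x_i)=\tau$, it raises $\theta_i$ at fixed $\tilde x_i$. The rate rises by (15), at marginal cost $b(\tilde x_i)<m(q,x)$.
- If $H(\tilde x_i)<\tau$, it lowers $\tilde x_i$ slightly and keeps $\theta_i=0$. The marginal cost is $m(\tilde q_i,\tilde x_i)<m(q,x)$.

Each case gives a profitable deviation. Hence $\tilde Q\ge Q$.

**Step 3: welfare.** By Step 1, platform $i$ can deviate to the rate $q$ at a cost of at most $b(x)$ per ride. Optimality and convexity of $B$ give

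$$\tilde q_i\big[\tilde p-\hat b(\tilde x_i)\big]\ge q\big[B(\tilde Q+q-\tilde q_i)-b(x)\big]\ge q\big[\tilde p+\tilde d(\tilde q_i-q)-b(x)\big].$$

Summing over $i$,

$$\tilde p(\tilde Q-Q)-\sum_i\tilde q_i\hat b(\tilde x_i)+Qb(x)\ge\tilde d\,q\,(\tilde Q-Q)\ge0.$$

By the passengers' choice rule, the bracket in (15) equals $\hat b(\tilde x_i)-\theta_i\tau$. The left side above is therefore $\tilde S-S-\Omega-\tau\sum_i\theta_i\tilde q_i$. ∎

## Appendix F. Proof of Proposition 1

Both planning problems are concave by Appendix A. At their optima, $B(Q)=m_i$ for every active platform without integration, and $B(\tilde Q)=m(\tilde Q,y)$ with integration.

Suppose that $\tilde Q\le Q$, and choose $i$ with $q_i\ge s_iQ>0$. The rates $\tilde q_k=s_k\tilde Q$ form a normal profile of Model A in which every $y_k$ equals $y$. Applying (B1) with $\tau=0$ gives

$$B(\tilde Q)=m(\tilde Q,y)<m_i=B(Q),$$

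which contradicts $\tilde Q\le Q$.

Finally, by the calculation in (B3), the pool can serve the old optimal demand $Q$ with more than $\sum_kx_k$ idle vehicles. Every pick-up is then strictly shorter, so optimal welfare is strictly higher. ∎
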